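# When One Shot Is Enough

Claude

*Autonomous unpublished manuscript*

## A Dichotomy for Workflow Resiliency under Separation of Duty

**Abstract.** Fong's one-shot resiliency asks whether a workflow can be completed when an adversary removes up to $t$ users in a single, well-timed strike. Wang and Li's decremental resiliency lets the adversary spread the same budget over any number of strikes. We ask when the first guarantee already implies the second. We answer this for policies whose only constraints are separation-of-duty constraints, generated by a fixed conflict relation between types of steps.

If the relation is transitive, the two notions coincide for every workflow order and every budget. They are then NP-complete, unless the relation is empty. If the relation is not transitive, every additional strike defeats some policy that survived before, and decremental resiliency is PSPACE-complete. In this second case we also classify resiliency against a fixed number $r\ge1$ of strikes. It is $\Sigma^p_{2r+1}$-complete if transitivity fails through a type that conflicts with itself, as it does for two overlapping all-different constraints. Otherwise it is $\Sigma^p_{2r-1}$-hard and lies in the quasi-polynomial analogue of $\Sigma^p_{2r-1}$.

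## 1 Introduction

Separation of duty buys integrity at some cost in availability. A user who performs one step of a business process becomes unusable for certain other steps, so a few absences may leave the process stranded.

Wang and Li [14] formalized this risk as *workflow resiliency*. In static resiliency, up to $t$ users disappear before execution starts. In decremental resiliency, they may disappear at any time during execution, and checking a policy is PSPACE-complete. Fong [5] proposed an intermediate notion, *one-shot resiliency*, in which the adversary chooses its moment but strikes only once. He proved that it is $\Sigma^p_3$-complete and encoded it in Answer Set Programming (ASP).

A developer who has verified one-shot resiliency will want to know what has been gained. The workflow survives one accident that removes ten users. Does it survive ten accidents that remove one user each? There is no evident reason why it should, since recovering from the first accident may use up the redundancy needed for the second. Our first motivation is to find out *when one shot is enough*.

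Our second motivation concerns the constraints. Fong's $\Sigma^p_3$-hardness proof uses constraints that make particular users behave as Boolean values and particular steps as gates. His ASP encodings, however, are written for plain separation of duty. His proof does not tell us whether timing is a source of difficulty for these everyday constraints.

We study both questions for policies in which each step has a *type*, and a fixed symmetric relation says which types conflict. A type may conflict with itself, as when all reviews must be done by different people. The steps, their order, the users, the authorizations and the budget form the input.

We make three contributions.

1. In §3 we prove that, when conflict is transitive, one-shot and decremental resiliency are the same property. Both hold exactly when some schedule leaves $t$ spare users at every step. Decremental resiliency then has a short certificate and a simple run-time strategy.
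2. In §4 we prove that transitivity is the exact boundary. For every non-transitive relation and every $r\ge1$, some policy survives $r$ strikes but not $r+1$ strikes with the same total budget. Decremental resiliency is PSPACE-complete for every such relation.
3. Also in §4, we classify resiliency against $r$ strikes. Two overlapping all-different constraints already make it $\Sigma^p_{2r+1}$-complete. The case $r=1$ strengthens Fong's theorem.

The table gives the classification for non-empty relations. Its middle row leaves a gap between polynomial and quasi-polynomial time, which we do not close.

| Conflict relation | $r$ strikes, $r\ge1$ fixed | Decremental | Strict in $r$? |
|---|---|---|---|
| Transitive | NP-complete | NP-complete | No |
| Transitivity fails, but never through a self-conflicting type | $\Sigma^p_{2r-1}$-hard, in $\Sigma^{qp}_{2r-1}$ | PSPACE-complete | Yes |
| Transitivity fails through a self-conflicting type | $\Sigma^p_{2r+1}$-complete | PSPACE-complete | Yes |

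## 2 Background: Separation of Duty and Resiliency

This section specializes the definitions of [5, 14] to separation of duty.

### 2.1 Policies and Plans

**Definition 2.1.** A *policy* $W$ consists of a partially ordered set $S$ of $k$ steps, a set $U$ of users, a *list* $L(s)\subseteq U$ of authorized users for each step $s$, and a simple *conflict graph* on $S$. A *valid partial plan* $\theta$ assigns authorized users to a downward-closed set of steps, giving different users to conflicting steps. It is a *valid plan* if it assigns every step.

A clique in the conflict graph is an *all-different constraint*. A *schedule* is a sequence $(s_1,u_1)\cdots(s_k,u_k)$ that lists the assignments of a valid plan in an order compatible with the partial order.

### 2.2 Resiliency Games

**Definition 2.2.** $W$ is *statically resilient* for budget $t$ if, for every set $\Delta$ of at most $t$ users, some valid plan avoids $\Delta$.

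**Definition 2.3.** A position of the *decremental game* is a pair $(\Delta,\theta)$, where $\Delta$ is the set of removed users and $\theta$ is a valid partial plan. Both are initially empty. In each round, Player 2 either passes or *strikes*. A strike adds users to $\Delta$, subject to $|\Delta|\le t$. Player 1 then extends $\theta$ validly by one step, using a user outside $\Delta$. Player 1 wins when all steps are assigned, and loses if it cannot move before then.

The *one-shot game* is the same, except that Player 2 may strike at most once. $W$ is *decrementally* or *one-shot resilient* for budget $t$ if Player 1 has a winning strategy in the corresponding game.

A user is *present* if it has not been removed. It is *blocked* for $s$ if it has been assigned to a step that conflicts with $s$. It is *eligible* for $s$ if it belongs to $L(s)$, is present, and is not blocked for $s$.

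The *residual instance* of a position is obtained as follows. Delete the assigned steps and the removed users, delete the blocked users from each remaining list, and lower the budget to $t-|\Delta|$. From the start of any round, the rest of the game is the game on the residual instance.

## 3 One-shot Resiliency Revisited

Given a schedule $(s_1,u_1)\cdots(s_k,u_k)$, put
$$B_i=\{u_j : j<i,\ s_j\text{ conflicts with }s_i\}.$$
The schedule is *$t$-spare* if $|L(s_i)\setminus B_i|\ge t+1$ for every $i$. This condition refers only to the run in which no accident happens. Our first result is that it can certify all other runs too.

**Theorem 3.1.** *Suppose that the conflict graph of $W$ is a disjoint union of cliques. For every $t\ge0$, the following are equivalent:*

1. *$W$ is decrementally resilient for budget $t$.*
2. *$W$ is one-shot resilient for budget $t$.*
3. *$W$ has a $t$-spare schedule.*

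*Proof.* Clearly (1) implies (2).

Assume (2), and take the schedule that a winning strategy produces when Player 2 always passes. Suppose that $|L(s_i)\setminus B_i|\le t$ for some $i$. Player 2 could then pass for $i-1$ rounds and remove $L(s_i)\setminus B_i$, after which $s_i$ could never be assigned. Hence the schedule is $t$-spare.

Assume (3). Player 1 takes the steps in the order of the schedule and uses this rule:

> Give $s_i$ to $u_i$ if $u_i$ is eligible. Otherwise give it to any eligible user.

Suppose that the first $i-1$ rounds have succeeded, and consider Player 1's turn in round $i$. Let $J$ be the set of indices $j<i$ for which $s_j$ lies in the clique of $s_i$. Let $B'$ be the set of users actually assigned to these steps. Then $|B'|=|J|=|B_i|$.

If $j\in J$ and $u_j$ was not given $s_j$, then $u_j$ had been removed or had been given an earlier step of the same clique. Therefore $B_i\subseteq B'\cup\Delta$, and so
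$$|(B'\cup\Delta)\setminus B_i|\le |B'|+t-|B_i|=t .$$
At least one of the $t+1$ or more users in $L(s_i)\setminus B_i$ thus lies outside $B'\cup\Delta$. That user is eligible. ∎

Timing does matter for these policies, so static resiliency cannot be added to the list.

**Example 3.2.** Take three mutually conflicting steps, in linear order, with lists $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$. The policy is statically resilient for budget 1. However, each way of assigning the first step leaves a later step with one eligible user, so it is not one-shot resilient.

**Corollary 3.3.** *For policies whose conflict graph is a disjoint union of cliques, one-shot and decremental resiliency are NP-complete. Hardness holds for one clique, a linear order and $t=1$.*

*Proof.* A $t$-spare schedule is a certificate. For hardness, take a CNF formula and make each literal a user. Begin with one step for each variable $x$, with list $\{x,\neg x\}$. Continue with one step for each clause, whose list consists of its literals and one private user. All steps conflict.

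A satisfying assignment gives a 1-spare schedule, in which variable steps take false literals and clause steps take private users. Conversely, in a 1-spare schedule every clause contains a literal that no variable step took. Making these literals true satisfies the formula. ∎

## 4 Multi-shot Resiliency

In the proof of Theorem 3.1, one removal may displace a long chain of steps, but it costs any one step at most one candidate. If two non-conflicting steps share a user, one removal can displace both, and a step that conflicts with both may lose two candidates. This section shows that every failure of transitivity can be exploited in this way.

### 4.1 Problem Definition

**Definition 4.1.** A *template* $H$ is a finite set of types with a symmetric relation $\sim$. A type $b$ is *looped* if $b\sim b$. An *$H$-policy* is a policy together with a type for each step, such that two distinct steps conflict exactly when their types are related.

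A *wedge* is a triple $(a,b,c)$ with $a\sim b$, $b\sim c$ and $a\not\sim c$. We allow $a=c$. The wedge is *looped* if $b$ is looped. Thus $H$ is transitive exactly when it has no wedge.

**Example 4.2.** Disjoint all-different constraints correspond to transitive templates. Two overlapping all-different constraints correspond to a path of three looped types, which is a looped wedge. The rule "nobody both prepares and approves" corresponds to two related, unlooped types. It has wedges, but no looped wedge.

**Definition 4.3.** The *$r$-shot game* is the decremental game with at most $r$ strikes. We write $\mathit{RCP}_r(H)$ for the set of pairs $(W,t)$ such that $W$ is an $H$-policy and Player 1 wins the $r$-shot game with budget $t$.

The cases $r=0$, $r=1$ and $r=\infty$ are satisfiability, one-shot resiliency and decremental resiliency. We write $N$ for the input length. The class $\Sigma^{qp}_j$ is defined like $\Sigma^p_j$, but with time bound $2^{(\log N)^{O(1)}}$.

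**Theorem 4.4.** *Fix a template $H$ whose relation is non-empty.*

1. *If $H$ is transitive, then $\mathit{RCP}_1(H)=\mathit{RCP}_2(H)=\dots=\mathit{RCP}_\infty(H)$, and this language is NP-complete.*
2. *If $H$ is not transitive, then $\mathit{RCP}_1(H)\supsetneq\mathit{RCP}_2(H)\supsetneq\cdots$, and $\mathit{RCP}_\infty(H)$ is PSPACE-complete. Moreover, for each fixed $r\ge1$:*
   - *(a) if $H$ has a looped wedge, then $\mathit{RCP}_r(H)$ is $\Sigma^p_{2r+1}$-complete;*
   - *(b) otherwise, $\mathit{RCP}_r(H)$ is $\Sigma^p_{2r-1}$-hard and belongs to $\Sigma^{qp}_{2r-1}$.*

*The separations and lower bounds hold already for linearly ordered workflows.*

Part 1 follows from §3. A transitive template generates only disjoint unions of cliques, and it has a looped type because $a\sim b\sim a$ implies $a\sim a$. For Part 2, we prove the upper bounds in §4.2, the lower bounds in §§4.3–4.5, and strictness in §4.6.

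### 4.2 Membership

The decremental game has at most $k$ rounds, with moves of polynomial size, so it can be decided in PSPACE [14]. For finite $r$ we iterate Fong's characterization of one-shot resiliency [5, §4.2].

**Lemma 4.5.** *Let $1\le r<\infty$, and let $W$ be an $H$-policy. Then $(W,t)\in\mathit{RCP}_r(H)$ if and only if some schedule $\pi$ has the following property. For every proper prefix $\tau$ of $\pi$ and every set $\Delta$ of at most $t$ users, Player 1 has a move from $(\Delta,\tau)$ that leads to a residual instance in $\mathit{RCP}_{r-1}(H)$.*

*Proof.* Given a winning strategy, let $\pi$ be its play against an opponent who always passes. Its reply to the strike $\Delta$ after $\tau$ is the required move. Conversely, Player 1 follows $\pi$ until the first strike, makes the promised move, and wins the residual game. ∎

Since $\mathit{RCP}_0(H)\in\mathrm{NP}$, induction gives $\mathit{RCP}_r(H)\in\Sigma^p_{2r+1}$. Without a looped wedge, two quantifiers can be saved at quasi-polynomial cost.

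**Lemma 4.6.** *If $H$ has no looped wedge, then $\mathit{RCP}_r(H)\in\Sigma^{qp}_{2r-1}$ for each fixed $r\ge1$.*

*Proof.* We first decide static resiliency of $H$-policies in nondeterministic time $N^{O(\log N)}$. Reject if some list has at most $t$ users.

If $b$ is looped and $a\sim b$, then $a$ is looped, since otherwise $(a,b,a)$ would be a looped wedge. Also, $\sim$ is transitive on the looped types. The conflict graph is therefore a disjoint union of cliques and a graph $G_0$ on the steps of unlooped types. These parts can be checked separately.

By Hall's theorem, a clique is statically resilient exactly when every non-empty set $S'$ of its steps has at least $|S'|+t$ authorized users. Equivalently, for each of its steps $s$, the clique enlarged by $t$ copies of $s$ can be matched to distinct users. This can be tested in polynomial time.

For $G_0$, let $\chi$ be the number of types, and put $D=\lfloor\chi\ln k\rfloor+1$. Suppose that $\Delta$ leaves at least $D$ users in every list. Give each user an independent, uniformly random type. A given step has no present authorized user of its own type with probability at most $(1-1/\chi)^D<1/k$. Hence, for some outcome, every step of $G_0$ can take a user of its own type. This plan is valid, because steps of the same unlooped type do not conflict.

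It remains to check those $\Delta$ for which $|L(s)\setminus\Delta|<D$ for some $s$. Since $|\Delta|\le t<|L(s)|$, such a set also satisfies $|\Delta\setminus L(s)|<D$. There are at most $k(|U|+1)^{2D}=N^{O(\log N)}$ such sets. We enumerate them and guess a valid plan for each.

For $r=1$, Lemma 4.5 asks for a schedule whose proper prefixes all have statically resilient residual instances. Thus $\mathit{RCP}_1(H)\in\Sigma^{qp}_1$. Each further application of Lemma 4.5 adds two quantifier blocks. ∎

### 4.3 Hardness by Simulation

Both of our reductions start from the following problem.

> **Problem:** QSAT.
>
> **Instance:** A formula $\Phi=\exists X_0\,\forall Y_1\,\exists X_1\cdots\forall Y_m\,\exists X_m\ \varphi$, with $\varphi$ in CNF.
>
> **Question:** Is $\Phi$ true?

It is $\Sigma^p_{2m+1}$-complete for each fixed $m\ge0$, and PSPACE-complete when $m$ is part of the input [12, 15]. We may assume that all blocks are non-empty and that no clause mentions a variable twice.

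**Definition 4.7.** Suppose that $W$ is linearly ordered and divided into consecutive *phases*, one for each quantifier block of $\Phi$. Suppose that each universal variable $y$ has a designated user $e_y$ and a designated step $g_y$ in the phase of its block. We say that $(W,t)$ *simulates $\Phi$ with $q$ strikes* if the following hold.

- **(S1)** If $\Phi$ is false, then Player 2 wins the $q$-shot game.
- **(S2)** Player 1 has a protocol for the decremental game with this property. Just before the phase of $X_j$, the protocol is supplied with values for $X_j$, which may depend arbitrarily on the play so far. A universal variable $y$ is deemed true exactly when $e_y$ has been removed by the time $g_y$ is assigned. The protocol never loses before all variables have values, and it wins if these values satisfy $\varphi$.

**Lemma 4.8.** *If $H$ has a looped wedge and $m\ge1$, then an $H$-policy and a budget that simulate $\Phi$ with $m$ strikes can be computed in polynomial time.*

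**Lemma 4.9.** *If $H$ has two related, unlooped types, then an $H$-policy and a budget that simulate $\Phi$ with $m+1$ strikes can be computed in polynomial time.*

One of these lemmas applies to every non-transitive template. Indeed, suppose that $(a,b,c)$ is a wedge and that no wedge is looped. Then $b$ is unlooped, so $(b,a,b)$ is also a wedge, and $a$ is unlooped too.

The lemmas give all the lower bounds in Part 2 of Theorem 4.4. If $\Phi$ is true, Player 1 supplies the protocol with the values chosen by a winning existential strategy. It then wins against any number of strikes. If $\Phi$ is false, (S1) applies. We take $m=r$ in case (a), $m=r-1$ in case (b), and unbounded $m$ for PSPACE-hardness.

### 4.4 Simulation with a Looped Wedge

We prove Lemma 4.8. Let $(a,b,c)$ be a looped wedge. Our steps will be *left* (type $a$), *central* (type $b$) or *right* (type $c$). A central step conflicts with every other step. A left step never conflicts with a right step. The proof will not depend on whether steps on the same side conflict.

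**Preparing the formula.** Call the variables of $\Phi$ *outer*. We construct a CNF formula $\psi$ with additional *inner* variables, and label each clause left or right, so that the following hold.

- **(N1)** Each literal occurs in at most one left clause and at most one right clause. Positive outer literals occur only on the left, and negative outer literals only on the right.
- **(N2)** An outer assignment satisfies $\varphi$ exactly when it extends to an assignment satisfying $\psi$.
- **(N3)** Some inner assignment makes an inner literal true in every clause except one, called $C_0$.

First replace each variable $v$ in $\varphi$ by a new variable $v'$, and add the clauses $(v\vee\neg v')$ and $(\neg v\vee v')$. Add one new variable $\sigma$ to all the clauses so far, and then add $C_0=(\neg\sigma)$. Label a clause right if it contains a negative outer literal, and left otherwise.

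Next, if an inner variable has $h$ occurrences, replace them by new variables $w_1,w_3,\dots,w_{2h-1}$. Add the cycle of implications $w_1\to w_2\to\dots\to w_{2h}\to w_1$. Each implication contains exactly one odd-numbered variable. Give it the label opposite to that of the clause into which this variable was substituted.

Each literal occurs at most once among the implications, so (N1) holds. The cycles force copies to be equal, which gives (N2). For (N3), make the copies of $\sigma$ true and all other inner variables false.

**The policy.** Let $n$ be the number of universal variables, and set $t=n$. There is a *marker* user $p_\ell$ for every literal $\ell$. Each universal variable $y$ has one more marker $o_y$ and two *flag* users $e_y,e_{\neg y}$. There is also a *pool* $Q$ of $2n$ users. The steps are as follows.

1. For each universal variable $y$ and each $\ell\in\{y,\neg y\}$, there is a step $f_\ell$ followed by a step $g_\ell$, with
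$$L(f_\ell)=\{e_\ell,o_y\}\cup R_\ell,\qquad L(g_\ell)=\{e_\ell,p_\ell\}\cup R'_\ell .$$
Each *reserve* $R_\ell$ or $R'_\ell$ consists of $t$ new users. The steps $f_y,g_{\neg y}$ are left, and $g_y,f_{\neg y}$ are right. Let $V$ be the set of all non-flag users in these lists.
2. Each other variable $x$, outer or inner, has a central *variable step* with list $\{p_x,p_{\neg x}\}\cup Q$.
3. Each clause $C$ of $\psi$ has a *clause step*, on the side given by its label, with list $\{p_\ell:\ell\in C\}\cup Q$.
4. Each $u\in V$ has a central *collector* step with list $\{u\}\cup Q$.

The steps of the outer variables come in prefix order and define the phases. The last phase continues with the inner variable steps, then the clause steps, and then the collectors.

The idea is that a flag removed in time costs two pool users, whereas any other removal costs at most one.

**Proof of (S1).** Read a non-universal variable $x$ as false if its step receives $p_x$, and as true otherwise. At the start of the phase of $Y_j$, Player 2 chooses values for $Y_j$ by a strategy that falsifies $\varphi$. It removes the flags of the literals that it has made true. In total this uses $m$ strikes and $n$ users.

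Suppose that Player 1 completes a valid plan. Consider the $2n$ steps $f_\ell,g_\ell$ whose flags were removed. Their lists, without the flags, are pairwise disjoint. They therefore take $2n$ distinct users of $V$. The collectors of these users must take pool users. Being central, they exhaust $Q$, and no other step has a pool user.

It follows that the marker $p_\ell$ of every false literal is held by a central step. If $\ell$ is non-universal, its variable step holds $p_\ell$. If $\ell$ is universal, then $p_\ell$ is not among the $2n$ users above, so its collector holds it. Every clause step thus holds the marker of a true literal. By (N2), $\varphi$ is satisfied, which is a contradiction.

**Proof of (S2).** Call a universal literal $\ell$ *raised* if $e_\ell$ has been removed by the time $g_\ell$ is assigned. Call the play *regular* if every universal variable has a raised literal. Player 1 knows whether the play is regular before the last phase begins.

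In a regular play, the budget forces exactly one literal of each universal variable to be raised, and nothing else is ever removed. The raised literals are then precisely the true universal literals.

A pool user is *fresh* if it has not been removed, assigned or set aside. The protocol is as follows.

- A step $f_\ell$ or $g_\ell$ takes its flag if present, otherwise its marker if present, and otherwise a present reserve user. One of these exists, since the list has $t+2$ users. Users of $V$ taken in this way are called *drawn*.
- In a regular play whose outer values satisfy $\varphi$, Player 1 chooses inner values by (N2) and selects a true literal in each clause. In an irregular play, it chooses inner values by (N3) and selects a true inner literal in each clause other than $C_0$. In the remaining case, (S2) requires nothing of the last phase.
- A variable step takes the marker of its false literal. A clause step takes the marker of its selected literal. In an irregular play, the step of $C_0$ takes a fresh pool user.
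- The collector of $u$ takes $u$, unless $u$ has been drawn or removed. In that case it takes a fresh pool user.
- When the marker of a non-universal literal is removed, a fresh pool user is set aside to take over its role. If this substitute is removed, it is replaced in the same way.

These assignments respect all conflicts. A central step never shares its user. The only users that can be shared are:

- the flag $e_\ell$, by $f_\ell$ and $g_\ell$;
- the marker $o_y$, by $f_y$ and $f_{\neg y}$;
- the marker $p_\ell$ of a raised literal, by $g_\ell$ and one clause step;
- the marker of a true non-universal literal, or its substitute, by two clause steps.

By construction and (N1), the two steps are on opposite sides in every case.

It remains to show that the pool suffices. Let $h$ be the number of raised literals. Only their steps draw users, so drawing costs at most $2h$ pool users. Each of the at most $n-h$ other removals costs at most one fresh pool user: the removed user itself, a substitute, or a user for a collector. Apart from $C_0$, the total cost is at most
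$$2h+(n-h)\le 2n.$$
This settles regular plays.

In an irregular play there are two cases. If $h<n$, the displayed bound is at most $2n-1$. If $h=n$, then only flags have been removed, and both literals of some variable $y$ are raised. Its four steps draw only from $\{o_y,p_y,p_{\neg y}\}$, so the cost is again at most $2n-1$. In both cases a pool user is left for $C_0$. ∎

### 4.5 Simulation with Two Unlooped Types

We prove Lemma 4.9. Steps of one type will be called *work steps*, and steps of the other *tests*. Every work step conflicts with every test, and there are no other conflicts.

Steps of one type can now share users freely, so we cannot exhaust a pool as before. We instead control Player 1 by the threat of a final strike against a single test.

**The policy.** Let $z_1,\dots,z_n$ be all the variables of $\Phi$, in prefix order, and set $t=2n+1$.

1. Each $z_i$ has a work step $f_i$ followed by a work step $g_i$, with
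$$L(f_i)=\{e_i,o_i\}\cup R_i,\qquad L(g_i)=\{e_i,p_i\}\cup R'_i .$$
Each reserve $R_i$ or $R'_i$ consists of $t$ new users. We call $o_i,p_i$ markers, and write $U_i=L(f_i)\cup L(g_i)$. For universal $z_i$, the designated user and step are $e_i$ and $g_i$.
2. A test is specified by a threshold $d$ and sets $P_j\subseteq U_j$ for $1\le j\le n$. Its list consists of $\bigcup_jP_j$ and enough private *padding* users to bring its size to $t+d$.
3. Immediately after $g_i$ come tests called the *guards* of $z_i$. They have $d=i+1$, with $P_j=\{e_j,o_j\}$ for $j<i$ and $P_j=\{e_j\}$ for $j>i$.
   - There is a guard with $P_i=\{e_i,u,u'\}$ for each $(u,u')\in L(f_i)\times L(g_i)$ other than $(e_i,e_i)$ and $(o_i,p_i)$.
   - If $z_i$ is universal, there is also a guard with $P_i=\{o_i,p_i\}$.
4. The last phase ends with a test for each clause $C$ of $\varphi$. It has $d=n$ and
$$P_j=\begin{cases}
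\{e_j\}&\text{if } z_j\in C,\\
\{o_j\}&\text{if } \neg z_j\in C\text{ and }z_j\text{ is existential},\\
\{o_j,p_j\}&\text{if } \neg z_j\in C\text{ and }z_j\text{ is universal},\\
\{e_j,o_j\}&\text{otherwise.}
\end{cases}$$

Every test satisfies $\sum_j|P_j|\le n+d$. Its padding therefore has at least $t-n>t/2$ users.

At a given position, let $M$ be the set of users that have been removed or assigned to work steps. Put $\delta_j=|U_j\cap\Delta|$. The *gain* of an unassigned test is $\sum_j\gamma_j$, where
$$\gamma_j=|P_j\cap M|-\delta_j .$$
We use two facts.

- **(G1)** *A test with no eligible user has gain at least $d$.* If its padding has size $w$, then all $w$ padding users have been removed, so $\sum_j\delta_j\le t-w$. Also, $\sum_j|P_j\cap M|=t+d-w$.
- **(G2)** *If a test has gain at least $d$ and no padding user of any test has been removed, then Player 2 wins with one more strike.* The test has $t+d-\sum_j|P_j\cap M|\le t-|\Delta|$ eligible users, so Player 2 can remove them all.

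**Proof of (S1).** Read the assignment $(e_i,e_i)$ to $(f_i,g_i)$ as false, and $(o_i,p_i)$ as true. At the start of each universal phase, Player 2 chooses values by a falsifying strategy. It removes $e_i$ for each variable $z_i$ that it makes true. This uses at most $m$ strikes and $n$ users.

Call $z_i$ *faithful* if its steps receive one of these two pairs and, when $z_i$ is universal, the pair agrees with Player 2's choice. For a faithful variable, the set $P_j=\{e_j,o_j\}$ gives $\gamma_j=1$. For a variable not yet reached, $P_j=\{e_j\}$ gives $\gamma_j=0$, whether or not $e_j$ has been removed.

Suppose that $z_i$ is the first unfaithful variable, and that its steps receive $(u,u')$. This pair is not $(e_i,e_i)$, because a removed user cannot be assigned. Hence $u\ne u'$. There are two cases.

- If $(u,u')=(o_i,p_i)$, then $z_i$ is universal and $e_i$ is present. The guard with $P_i=\{o_i,p_i\}$ has $\gamma_i=2$.
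- Otherwise, the guard with $P_i=\{e_i,u,u'\}$ has $\gamma_i=3-1$ if $e_i$ was removed, and $\gamma_i=2-0$ if it was not.

In both cases a guard has gain $(i-1)+2=d$ immediately after $g_i$ is assigned. Player 2 wins by (G2).

If all variables are faithful, some clause $C$ is false. In its test, a false positive literal gives $\gamma_j=1-0$. A false negative literal gives $1-0$ if existential and $2-1$ if universal. Every other variable also gives 1. The gain is $n$, and (G2) applies again. At most $m+1$ strikes have been used.

**Proof of (S2).** A work step takes the first present user in the order: $e_i$, its marker, its reserve. It skips $e_i$ if $z_i$ is existential and true. A test takes a present padding user whenever it has one.

Each padding has more than $t/2$ users, so at most one test can find its padding exhausted. Until that happens, no user is blocked for the work steps, and the protocol runs as described.

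If the exceptional test has an eligible user, Player 1 takes it and goes on to win. Every other test still has padding. Every later work step has $t+2$ authorized users, of whom at most $t$ are removed and at most one is blocked. By (G1), it therefore suffices to show that the exceptional test has gain less than $d$.

We first show that $\gamma_j\le1$ for every set $P_j$ in the construction. This is clear for singletons. For $\{e_j,o_j\}$ and $\{o_j,p_j\}$ it is clear when $\delta_j\ge1$. When $\delta_j=0$, the steps received $(e_j,e_j)$ or, only for an existential variable, $(o_j,p_j)$. The bound follows, since $P_j=\{o_j,p_j\}$ occurs only for universal variables.

Now take $P_i=\{e_i,u,u'\}$, and suppose that $\gamma_i\ge2$. Then $\delta_i\le1$.

- If $\delta_i=0$, two members of $P_i$ have been assigned. They must be $o_i$ and $p_i$.
- If $\delta_i=1$, then $e_i,u,u'$ are distinct and all lie in $M$. Were $e_i$ present, it would have been assigned to both steps, giving $|M\cap U_i|\le2$. So $e_i$ is the one removed user, and $u,u'$ have been assigned. Both markers are present, so no reserve was used.

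In both cases $(u,u')=(o_i,p_i)$, a pair that was excluded. This proves $\gamma_i\le1$.

For a guard of $z_i$ we also have $\gamma_j\le0$ when $j>i$, because no user of $U_j$ has been assigned. Its gain is at most $i<d$. So the protocol never loses at a guard.

Finally, consider the test of a clause $C$ that contains a true literal on $z_j$. We claim that $\gamma_j\le0$.

- If the literal is $z_j$, then $e_j$ was skipped or has been removed. Hence $P_j\cap M\subseteq\Delta$.
- If it is $\neg z_j$ and $z_j$ is existential, then $o_j\in M$ only if $\delta_j\ge1$.
- If it is $\neg z_j$ and $z_j$ is universal, then both steps took $e_j$. Hence $P_j\cap M\subseteq\Delta$.

The gain is at most $n-1<d$. Player 1 therefore wins whenever $\varphi$ is satisfied. ∎

### 4.6 Strictness of the Hierarchy

We complete the proof of Theorem 4.4. No complexity assumption is needed for this part. Let $H$ be non-transitive. Define the *depth* of an instance to be the least number of strikes with which Player 2 wins, if there is one.

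There are instances of arbitrarily large finite depth. Consider the false formula
$$\exists x_1\,\forall y_1\cdots\exists x_m\,\forall y_m\,\exists x_{m+1}\quad\bigvee_{j=1}^m(x_j\ne y_j),$$
with its matrix written in CNF. (Its size is irrelevant here.) By (S1), an instance that simulates it has finite depth.

Let Player 1 follow the protocol of (S2), making $x_j$ true exactly when $e_{y_j}$ is present just before the phase of $x_j$. The value of $x_{m+1}$ is arbitrary. If no strike occurs during the phases of $x_j$ and $y_j$, then $x_j\ne y_j$, and Player 1 wins. These $m$ pairs of phases are disjoint, so the depth is at least $m$.

Next, an instance of depth $q\ge2$ has a residual instance of depth $q-1$. Play a winning $q$-shot strategy of Player 2 against a winning $(q-1)$-shot strategy of Player 1. A strike must occur, since otherwise both players would win. Stop after Player 1's reply to the first strike. From there, Player 2 wins with $q-1$ strikes, while Player 1 wins against $q-2$.

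Residual instances of linearly ordered $H$-policies are again linearly ordered $H$-policies. Hence every positive depth occurs. An instance of depth $r+1$ lies in $\mathit{RCP}_r(H)\setminus\mathit{RCP}_{r+1}(H)$. ∎

## 5 Related Work

Static and decremental resiliency are due to Wang and Li [14]; see [3] for a survey. The closest work is Fong's [5]. It supplies the one-shot game and the idea of representing a strategy by its accident-free play, which we use in Theorem 3.1 and Lemma 4.5. We know of no earlier $\Sigma^p_3$- or PSPACE-hardness result for these games that uses separation of duty alone, and of no earlier characterization of when they coincide. Crampton et al. [2] give algorithms parameterized by the number of steps and the budget. Both are unbounded in our setting.

Limiting the number of strikes as well as the budget is not our idea. Zavatteri, Rizzi and Villa [16] study such a notion, $(J,K)$-resiliency, for a much richer model of constraint networks. Ban Kirigin et al. [1] relate a bounded number of disruptions to the polynomial hierarchy in timed rewriting systems.

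In robust optimization, Goerigk, Lendl and Wulf [6] and Grüne et al. [7] prove completeness results for multi-stage problems. The latter obtain $\Sigma^p_{2j-1}$-completeness with $j$ stages for a large family of NP-complete problems. Encoding a universal variable by a pair of removable elements under a tight budget, as in §4.4, appears in that literature. There, the adversary blocks designated elements at prescribed stages. Our adversary may remove any user in any round, so every gadget must withstand the whole budget. Case (b) of Theorem 4.4 shows that the outcome can differ: it is not $\Sigma^p_{2r+1}$-hard unless $\Sigma^p_{2r+1}\subseteq\Sigma^{qp}_{2r-1}$.

Several other ingredients are classical. Satisfiability of two overlapping all-different constraints is NP-hard by Kutz et al. [9]. Cycles of implications are a standard way to limit occurrences of a variable [13]. Lemma 4.6 uses the surplus form of Hall's theorem [8, 11], applied to staff absences by Laroche et al. [10], and the random splitting of colours familiar from list colouring [4].

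## 6 Conclusion and Future Work

For separation-of-duty policies generated by a template, one-shot resiliency always implies decremental resiliency exactly when the template is transitive. In that case a single $t$-spare schedule certifies survival against any sequence of accidents within the budget, and the search for it reduces to SAT. For every other template, no fixed number of strikes suffices for all of its policies.

Three questions remain.

1. What is the exact complexity in case (b) of Theorem 4.4? The last strike has only $N^{O(\log N)}$ relevant choices, but we do not know whether the problem lies in $\Sigma^p_{2r-1}$.
2. Theorem 3.1 holds for every partial order, while our lower bounds use linear orders. Does the same classification hold for unordered workflows, in which Player 1 chooses the order freely?
3. For a non-transitive template, how far apart can the largest one-shot budget and the largest decremental budget of a policy be?
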